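\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prod}{\operatorname{Prod}}
\newcommand{\KL}{\operatorname{KL}}

\title{Near-Optimal Gibbs Sampling via Simultaneous Perturbation\\
under Noisy Function Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs sampler that sees its potential only through noisy measurements is
normally run by averaging each energy difference until the noise is of order
one. With $p$ binary variables and noise variance $\delta^2$, a sweep then
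costs about $p(1+\delta^2)$ measurements. We show that simultaneous
perturbation replaces this product by a sum. Suppose that the unknown
potential has interactions of order at most $d$ and bounded total interaction
strength at each variable. For every $\gamma>0$, we generate the trajectory of
the exact Gibbs sampler, within any inverse-polynomial total variation error,
from $O(p^\gamma(p+d\delta^2))$ measurements per sweep. No sparsity,
high-temperature or mixing assumption is made. We prove that one sweep requires
$\Omega(p/\log p+d\delta^2)$ measurements, so the complexity is determined up
to a subpolynomial factor for all $1\le d\le p$ and $\delta\ge0$. In
particular, sampling a rapidly mixing model of bounded order has complexity
$p+\delta^2$ up to such a factor. For pairwise models under an operator-norm
condition, which includes high-temperature spin glasses, we reduce the factor
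to a power of a logarithm.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo often has to be run on a potential $f$ that is itself
the output of a simulation or an experiment. The resulting noise has been
studied in lattice field theory \cite{kk}, simulated annealing \cite{gm},
molecular simulation \cite{cd} and Bayesian computation \cite{ar}. Several
rules correct the bias that noise causes in an accept--reject decision. They
are efficient when the noise in each energy difference is of order one, so the
noise variance $\delta^2$ multiplies the number of steps of the chain.

In optimization, simultaneous perturbation stochastic approximation (SPSA)
avoids a similar product. It perturbs all $p$ coordinates at once, lets every
measurement inform every coordinate, and can save a factor $p$ over
coordinatewise differences \cite{spall}. Discrete versions are also available
\cite{wang}. Sun and Spall \cite{sun} and Li and Spall \cite{ls} sought this
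saving in sampling. For smooth strongly log-concave targets, Li and Spall
prove that Langevin Monte Carlo with SPSA gradients reaches Wasserstein error
$\epsilon$ with $\widetilde O(p/\epsilon^2+\delta^2p^3/\epsilon^3)$
measurements; see also Roy et al.\ \cite{roy}. For sub-Gaussian noise and a
fixed condition number, Chen et al.\ \cite{chen} reach high accuracy with
$\widetilde O(p(1+\delta^2))$ measurements. On a continuous space one can also
let gradient noise replace part of the injected Langevin noise \cite{vzt}.
Theorem~6 of \cite{cubic} samples a strongly log-concave density from noisy
scalar readings whose correlation with a random direction gives the gradient.

We consider binary variables, where the standard algorithm is the Gibbs
sampler, or Glauber dynamics. Each of its steps uses one coordinatewise
difference of $f$. We ask whether simultaneous perturbation can achieve the
factor-$p$ saving in the cost of noise \emph{while reproducing the law of this
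same chain}.

The obstacle is that the chain is sequential. A simultaneous perturbation
gathers evidence about many coordinates slowly and in parallel, whereas each
Gibbs update must respond to all the updates before it. Parallel simulations
of single-site chains resolve such dependencies using exact local information
\cite{fhy,ly}. With noisy information, each recomputation changes further
decisions. Learning $f$ first does not solve the problem, since $f$ may have
far more coefficients than there are measurements.

We postpone the decisions instead. For a long block of updates, we compute
random probabilities from a constant number of noisy gradient-like vectors,
and then make all decisions at once. The probabilities are correlated in such
a way that the outcome has the sequential law to any prescribed order in a
small parameter. The effect of the measurement noise is cancelled in the same
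expansion.

Several ingredients are borrowed. We use the Poisson acceptance rule of
\cite{chen}, random restrictions \cite{od}, Hutchinson's random-sign identity
\cite{hutch} and the classical cluster expansion \cite{gk,fv}. The weakness of
interactions inside a random block is also used by Lee \cite{lee}. Obtaining a
subpolynomial overhead from approximations of arbitrarily high order is in the
spirit of \cite{openai}, which treats exact gradients and log-concave targets.

Our results are as follows.
\begin{itemize}
\item For interactions of order at most $d$ and bounded width, we simulate $T$
sweeps with $O(Tp^\gamma(p+d\delta^2))$ measurements, for every $\gamma>0$
(Theorem~\ref{thm:main}). The interactions are unknown and may be dense. We
know of no earlier method for this class whose noise cost per sweep is
sublinear in $p$.
\item Every algorithm needs $\Omega(p/\log p+Td\delta^2)$ measurements for this
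task (Theorem~\ref{thm:lower}). Thus the interaction order governs the cost of
noise, and coordinatewise averaging is nearly optimal for large noise only when
$d=p^{1-o(1)}$.
\item For rapidly mixing models of bounded order, one sample from the target
costs $p+\delta^2$ measurements up to a subpolynomial factor
(Corollary~\ref{cor} and Theorem~\ref{thm:lower}). Noise of variance
proportional to $p$, the level used in the experiments of \cite{ls}, is
therefore almost free.
\item For pairwise models with coupling matrix of norm less than $1/2$, a
simpler algorithm uses $\widetilde O(p+\delta^2)$ measurements
(Theorem~\ref{thm:pair}).
\end{itemize}

\section{Preliminaries \& Baselines}

\paragraph{Target and Gibbs sampler.}
Let $\pi(x)\propto e^{-f(x)}$ on $\{\pm1\}^p$, and write
\[
f(x)=\sum_{B\subseteq[p]}\theta_Bx^B,\qquad x^B=\prod_{i\in B}x_i .
\]
We also regard $f$ as a multilinear polynomial on $\R^p$. For $z\in[-1,1]^p$,
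let $\Prod(z)$ be the law of independent signs with means $z_i$. Then
$\E f(X)=f(z)$ for $X\sim\Prod(z)$.

At time $t$ the Gibbs sampler picks a site $v_t\in[p]$ uniformly and sets its
value to $y\in\{\pm1\}$ with probability
\[
\psi(y,h)=\frac{e^{-yh}}{2\cosh h},\qquad h=\partial_{v_t}f(X_{t-1}).
\]
A \emph{sweep} is $p$ steps. The \emph{trajectory} of $T$ sweeps from a given
state $X_0$ is $(v_t,X_t)_{t\le Tp}$.

\paragraph{Noisy zeroth-order oracle.}
Measurements are available only at points of $\{\pm1\}^p$. A \emph{paired
query} at $x^+,x^-$ uses two measurements and returns
\[
\widehat D(x^+,x^-)=\widehat f(x^+)-\widehat f(x^-)=f(x^+)-f(x^-)+\zeta .
\]
As in \cite{ls}, our upper bounds constrain only the noise difference $\zeta$.

\paragraph{Coordinatewise baseline.}
The field $h$ is half the difference of $f$ at two neighboring points. It can
be measured to constant accuracy with $O(1+\delta^2)$ queries. The penalty rule
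\cite{cd} or a Poisson acceptance rule \cite{chen} then corrects for the
remaining noise. A sweep of such single-site updates costs
$\widetilde O(p+p\delta^2)$ measurements, where $\widetilde O$ hides
logarithmic factors.

\paragraph{Budget and metric.}
We count measurements only, and every budget holds on every run. Errors are
measured in total variation (TV).

\section{Gibbs-SPSA Algorithm}

Fix $\gamma\in(0,1]$ and an accuracy exponent $A\ge1$. Given a bound $d$ on the
interaction order, set
\begin{equation}\label{eq:par}
\beta=p^{-\gamma/8},\qquad
m=\Big\lceil\frac{\beta^3p}{d}\Big\rceil,\qquad
\tau=p^{-2A-10},\qquad
k=\Big\lceil\frac{8(3A+15)}{\gamma}\Big\rceil .
\end{equation}
Here $m$ is the block length and $\tau$ is a tolerance. The integer $k$ does not
depend on $p$, and $\beta^k\le p^{-3A-15}$.

Algorithm~\ref{alg} performs $m$ steps from the current state $x$. Let $S$ be
the set of sites to be updated. All its queries agree with $x$ outside $S$.
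On these points $f$ will be very close to the polynomial
\begin{equation}\label{eq:g}
g(z)=\sum_{B:\,|B\cap S|\le k}\theta_B\,x^{B\setminus S}z^{B\cap S},
\qquad z\in\R^S,
\end{equation}
which has degree at most $k$. Its Taylor coefficients at $x$ are
$c_B=\partial_Bg(x_S)$, for $B\subseteq S$ with $1\le|B|\le k$.

\begin{algorithm}[ht]
\caption{One block of Gibbs-SPSA}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $v_1,\dots,v_m$ independently and uniformly. Let
$S=\{v_1,\dots,v_m\}$.
\STATE Estimate all $c_B$ to accuracy $\beta^2$ (Lemma~\ref{lem:block}). Let
$\widetilde c_B$ be the estimate if its modulus is at least $2\beta^2$, and
zero otherwise.
\STATE Join times $t,t'$ if $v_t=v_{t'}$, or if both sites belong to a set $B$
with $\widetilde c_B\ne0$. Call the connected components \emph{cells}.
\STATE For each cell $a$, draw provisional outcomes $\xi_a$ from the law
$\mu_a$ in \eqref{eq:mu}.
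\STATE Compute the corrections $G_1,\dots,G_k$ of Lemma~\ref{lem:correct}, using
simultaneous perturbations of the sites in $S$ (Lemma~\ref{lem:read}).
\STATE Draw the final outcomes independently across cells from
\eqref{eq:round}, and apply them in time order.
\end{algorithmic}
\end{algorithm}

If a cell has more than $k$ elements, or a computed quantity exceeds the bound
established for it below, the block is completed arbitrarily with no further
queries.

\section{Total Variation Bounds and Oracle Complexity}

\subsection{Notation and Assumptions}

The numbers $d\in[p]$, $\lambda\ge1$ and $\delta\ge0$ below are known. The
coefficients of $f$ are not.

\textbf{Assumption A1} \textit{(Interaction order)}: $\theta_B=0$ whenever
$|B|>d$.

\textbf{Assumption A2} \textit{(Bounded width)}:
$\sum_{B\ni i}|\theta_B|\le\lambda$ for every site $i$.

\textbf{Assumption A3} \textit{(Paired noise)}: Conditionally on the whole
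past, including the current query, $\E e^{u\zeta}\le e^{\delta^2u^2}$ for all
$u\in\R$. Fresh random numbers drawn by the algorithm are independent of the
past.

\emph{Remark on A2.} This is the usual width condition for Markov random fields
\cite{km}. It covers bounded-degree models and dense mean-field models at every
fixed temperature.

\emph{Remark on A3.} The noise is conditionally centered, and its law may
depend on the history. Independent $N(0,\delta^2)$ measurement errors satisfy
A3. The condition is stronger than the second-moment condition of \cite{ls},
but no tail condition is needed for i.i.d.\ errors of variance $\delta^2$, as in
\cite{roy}. Their differences are symmetric. The median of an odd number
$O(\log(1/q))$ of repeated differences thus has a symmetric error, which is at
most $4\delta$ in modulus except with probability $q$. A symmetric error bounded
by $4\delta$ satisfies A3 with $3\delta$ in place of $\delta$.

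In this section, $C$ and $c$ denote positive constants that depend only on
$\lambda,\gamma,A$ and may change from line to line. We take $p$ larger than
such a constant.

We use one concentration inequality. If $g$ is multilinear in $n$ variables and
$\|\nabla g\|_2\le\lambda\sqrt n$ on $\{\pm1\}^n$, then for every $z\in[-1,1]^n$
and $X\sim\Prod(z)$,
\begin{equation}\label{eq:conc}
\PP\big(|g(X)-g(z)|>u\big)\le2\exp\big(-u^2/(8\lambda^2n)\big).
\end{equation}
This is \cite[Theorem~6.7]{blm} applied to $\pm g$, since the squares of the
one-coordinate changes of $g$ sum to at most $4\lambda^2n$.

\subsection{Gaussian Gradient Estimates from Paired Measurements}

The error of an ordinary SPSA estimate has an unknown law with dependent
coordinates. We need an error of known law. We obtain it by using the
measurements only to accept or reject the perturbation direction.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
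Let $g$ be multilinear of degree at most $k$ in $n$ variables, with
$\|\nabla g\|_2\le\lambda\sqrt n$ on $\{\pm1\}^n$. Let $0<\tau\le1/10$. Suppose
that paired queries return differences of $g$, plus a bias of modulus at most
$\tau$, plus noise satisfying A3.

Let $(\kappa,z,M)$ be a random triple that can be drawn without queries, where
$|\kappa|\le\bar\kappa$ with $\bar\kappa\ge1$, $z\in[-\frac12,\frac12]^n$, and
$M\in[-1,1]^{n\times N}$, $N\le n$, has at most one nonzero entry in each row
and column. For $0<\sigma\le1$ put
\[
\nu=\E[\kappa M^\top\nabla g(z)],\qquad L=\log(n/\tau),\qquad
\mathcal N=\bar\kappa^2\sigma^{-2}(n+\delta^2)L^2 .
\]
With at most $C\mathcal NL^2$ queries one can generate a vector whose law,
given the past, is within TV distance $C\mathcal N\sqrt\tau$ of
$N(\nu,\sigma^2I_N)$. Here $C$ depends only on $k$ and $\lambda$.
\end{lemma}

\begin{proof}
There are constants $\alpha_1,\dots,\alpha_k$ such that
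$q'(0)=\sum_j\alpha_j\{q(j/k)-q(-j/k)\}$ for every polynomial $q$ of degree at
most $k$. Let $\ell=2\sqrt L$. Given $w\in\R^N$, let $\bar w$ be $w$ with its
entries clipped to $[-\ell,\ell]$. Draw a fresh triple, a uniform $j\in[k]$, and
\[
X^\pm\sim\Prod\Big(z\pm\frac jk\,\frac{M\bar w}{2\ell}\Big).
\]
Set $Y=2\ell k\alpha_j\kappa\,\widehat D(X^+,X^-)$. Write $Y=Y_0+Y_1+Y_2$ for
the contributions of $g$, the noise and the bias. By multilinearity,
$\E[Y_0\mid w]=\langle\nu,\bar w\rangle$.

If $w\sim N(0,I_N)$, the entries of $M\bar w$ are independent and centered given
$M$. Hence, given the triple and $j$, each of $X^\pm$ has marginal law
$\Prod(z)$. Let $R=C_1\bar\kappa L\sqrt{n+\delta^2}$. For $C_1$ large enough,
\eqref{eq:conc} and A3 give
\[
\E(|Y_0|-R/3)_+\le\frac{\tau^2R}8,\qquad
\E[(|Y_1|-R/3)_+\mid\text{past}]\le\frac{\tau R}4,\qquad
|Y_2|\le\frac{\tau R}4 .
\]
Also $\PP(\bar w\ne w)\le\tau/2$. Let $\bar Y$ be $Y/R$ clipped to $[-1,1]$, and
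put $u(w)=\langle\nu,w\rangle/R$. By Markov's inequality there is a set
$\mathcal W$ of Gaussian measure at least $1-\tau$ such that, for every past,
\begin{equation}\label{eq:coin}
\big|\E[\bar Y\mid w,\text{past}]-u(w)\big|\le\tau\qquad(w\in\mathcal W).
\end{equation}
In particular $|u|\le1.1$ with probability at least $0.9$. Since $u$ is a
centered normal variable, this forces $\|\nu\|_2\le R$.

A trial draws $w\sim N(0,I_N)$ and $J\sim\text{Poisson}(2)$. It generates $J$
successive values of $\bar Y$ at $w$, tosses a coin of success probability
$(1+\bar Y)/2$ after each, and accepts $w$ if all coins succeed. We have
$\E((1+u)/2)^J=e^{u-1}$. By \eqref{eq:coin}, the acceptance probability for
$w\in\mathcal W$ is therefore $e^{u(w)-1}+O(\tau)$. By Cauchy--Schwarz,
$\E[e^{u}\one_{\mathcal W^c}]\le C\sqrt\tau$.

Each trial is thus, given the past, within $C\sqrt\tau$ of an ideal trial whose
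accepted point has subprobability density $e^{u-1}$ relative to $N(0,I_N)$. The
ideal trial accepts with probability in $[e^{-1},e^{-1/2}]$, and its accepted
point has law $N(\nu/R,I_N)$. Couple the trials successively. The expected
number of ideal trials is at most $e$, so the first accepted point is within
$C\sqrt\tau$ of this Gaussian law. Capping both $J$ and the number of trials at
$CL$ adds at most $C\tau$ to the error.

Finally, average $\lceil R^2/\sigma^2\rceil\le C\mathcal N$ accepted points,
multiply by $R$, and add independent Gaussian noise to make the variance
$\sigma^2$.
\end{proof}

\subsection{Reduction of a Block to Weakly Coupled Cells}

In this subsection and the next, assume A1--A3 and $\delta^2\le p$, and
condition on the history before the block. By A2, the polynomial \eqref{eq:g}
satisfies $|\partial_ig|\le\lambda$ on the cube.

\begin{lemma}[Structure of a random block]\label{lem:block}
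Steps 1--3 of Algorithm~\ref{alg} use at most
$C\beta^{-4}(m+\delta^2)\log p$ queries. With probability at least
$1-Cp^{-A-2}$, the following hold.
\begin{enumerate}
\item[(i)] On $\{\pm1\}^S$, the restriction of $f$ differs from $g$ by at most
$\tau/2$, in value and in each first partial derivative.
\item[(ii)] Every cell has at most $k$ elements, and
$|\widetilde c_B|\le\lambda+1$ for all $B$.
\item[(iii)] $\sum_{B\ni i}|c_B-\widetilde c_B|\le C\beta$ for every $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $m-1\le\beta^3p/d$, a set of at most $d$ sites satisfies
\[
\PP(|B\cap S|>k)\le m(m-1)^k(|B|/p)^{k+1}\le m(|B|/p)\beta^{3k}.
\]
Also $\sum_B|B||\theta_B|\le\lambda p$. The coefficients omitted from
\eqref{eq:g} therefore have expected total modulus at most
$\lambda m\beta^{3k}$. Markov's inequality gives (i).

For $i\ne j$ let $I_{ij}=\sum_{B\ni i,j}|\theta_B|$, so that
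$\sum_jI_{ij}\le d\lambda$. Call $i,j$ \emph{close} if $i=j$ or
$I_{ij}\ge\beta^2$. Each site is close to at most $D=1+d\lambda\beta^{-2}$
sites. Join two times when their sites are close. A component with more than
$k$ times contains a tree on $k+1$ times, which has probability at most
$Cm((m-1)D/p)^k\le Cp\beta^k$. Assume that no such component exists.

Fix $t$, and let $W_t$ be the sum of $I_{v_tv_{t'}}$ over those $t'$ whose site
is not close to $v_t$. Given $v_t$, this is a sum of independent variables in
$[0,\beta^2]$ with total mean at most $\lambda\beta^3$. Thus
$\E e^{W_t/\beta^2}\le e^{2\lambda\beta}$ and
$\PP(\max_tW_t>\beta)\le Cpe^{-1/\beta}$. Assume that $\max_tW_t\le\beta$.

For Step 2, take $u\in\{j/(2k):j\in[k]\}$ and independent
$X,X'\sim\Prod(ux_S)$. Expanding $g$ about $ux_S$ shows that
\[
\widehat D(X,X')\prod_{i\in B}\frac{X_i-ux_i}{1-u^2}
\]
has conditional mean $\partial_Bg(ux_S)+O(\tau)$. By \eqref{eq:conc} and A3, it
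is conditionally sub-Gaussian with scale $C\sqrt{m+\delta^2}$. The polynomial
$u\mapsto\partial_Bg(ux_S)$ has degree less than $k$, so $c_B$ is a fixed linear
combination of its values at these $k$ nodes. The same queries serve all sets
$B$. By Azuma's inequality and a union bound, the stated number of queries
estimates every $c_B$ within $\beta^2$, except with probability $p^{-A-2}$.

On this event, $|c_B-\widetilde c_B|\le\min\{3\beta^2,|c_B|\}$, and
$\widetilde c_B\ne0$ implies $|c_B|\ge\beta^2$. From \eqref{eq:g},
\[
|c_B|\le\lambda,\qquad |c_B|\le I_{ij}\ \text{ for distinct }i,j\in B,\qquad
\sum_{B\ni i,j}|c_B|\le2^kI_{ij}.
\]
The sites of a retained set are therefore pairwise close, which gives (ii).

For (iii), at most $2^k$ subsets of $S$ consist of sites close to $i$, and each
contributes at most $3\beta^2$. Every other set $B\ni i$ contains a site that is
not close to $i$. These sets contribute at most $2^k\max_tW_t\le2^k\beta$.
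\end{proof}

Condition now on Steps 1--3 and on the event of Lemma~\ref{lem:block}. Replacing
$f$ by $g$ changes the law of the $m$ Gibbs updates by at most $m\tau$ in TV. We
describe the law $Q$ of the updates for $g$.

Let $y_t\in\{\pm1\}$ be the outcome at time $t$, and let $u_t$ be $y_t$ minus the
previous value of site $v_t$. Number the cells $1,\dots,N$, and write
$s_a=(y_t)_{t\in a}$ and $s=(s_a)_{a\le N}$. All updates of a site lie in one
cell, so $u_t$ is a function of $s_a$ for $t\in a$. By Taylor's formula, the
field at time $t$ is
\[
h_t=\sum_{r=1}^k\ \sum_{t_1<\dots<t_r=t}c(t_1,\dots,t_r)\,
u_{t_1}\cdots u_{t_{r-1}} .
\]
Here $c(t_1,\dots,t_r)=c_{\{v_{t_1},\dots,v_{t_r}\}}$ if the sites are distinct,
and it is zero otherwise. Define $\widetilde h_t$ in the same way from
$\widetilde c$. It is bounded by $C$ and depends only on earlier outcomes in the
cell of $t$. Hence
\begin{equation}\label{eq:mu}
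\mu_a(s_a)=\prod_{t\in a}\psi(y_t,\widetilde h_t)
\end{equation}
is a known probability distribution whose atoms are at least $c$. Let
$\mu=\bigotimes_a\mu_a$.

Put $e_t=h_t-\widetilde h_t$. Each site is updated at most $k$ times, so
$|e_t|\le C\beta$ by Lemma~\ref{lem:block}(iii). Since
$Q(s)=\prod_t\psi(y_t,h_t)$, we have, uniformly in $s$,
\begin{equation}\label{eq:H}
\log\frac{Q(s)}{\mu(s)}=\sum_{j=1}^kH_j(s)+O(p\beta^{k+1}),\qquad
H_j=\sum_t\frac{\partial_h^j\log\psi(y_t,\widetilde h_t)}{j!}\,e_t^j .
\end{equation}

We collect the unknown coefficients into tensors indexed by cells. Let
$t(a,\iota)$ be the $\iota$th time in cell $a$. For $r\le k$ and
$(\iota_1,\dots,\iota_r)\in[k]^r$ define
\begin{equation}\label{eq:tensor}
\Gamma(a_1,\dots,a_r)=\one\{t_1<\dots<t_r\}\,(c-\widetilde c)(t_1,\dots,t_r),
\qquad t_l=t(a_l,\iota_l),
\end{equation}
with value zero if one of these times does not exist. Let $\mathcal T$ consist
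of these tensors and the one-index tensor $\beta\one$. There are at most $C$ of
them. By Lemma~\ref{lem:block}, for each index position $i$ and cell $a$,
\begin{equation}\label{eq:width}
\sum_{a_1,\dots,a_r:\ a_i=a}|\Gamma(a_1,\dots,a_r)|\le C\beta .
\end{equation}

A \emph{read} takes $\Gamma\in\mathcal T$, a position $i$, and vectors
$w^l\in[-1,1]^N$ for $l\ne i$. It returns the vector
\begin{equation}\label{eq:read}
a\longmapsto\sum_{a_1,\dots,a_r:\ a_i=a}\Gamma(a_1,\dots,a_r)
\prod_{l\ne i}w^l(a_l)+\beta\eta_a .
\end{equation}
The $\eta_a$ are fresh independent $N(0,1/\log^2p)$ variables clipped to
$[-1,1]$.

\begin{lemma}[Cost of a read]\label{lem:read}
A read can be simulated, given the past, within TV distance $Cp^{-A-3}$ using at
most $C\beta^{-2}(m+\delta^2)\log^Cp$ queries.
\end{lemma}

\begin{proof}
The tensor $\beta\one$ and the part of \eqref{eq:tensor} involving
$\widetilde c$ are known. It remains to treat the part involving $c$.

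We first remove the time ordering by a standard dyadic factorization. Write
$t-1$ with $L_0=\lceil\log_2p\rceil$ binary digits. Pick a uniform digit
position, and give each possible string of preceding digits an independent
random sign. Let $\chi(t)$ be the sign of the string belonging to $t$ if the
chosen digit is $0$, and zero otherwise. Define $\chi'(t)$ in the same way for
the digit $1$. Then $\E\chi(t)\chi'(t')=\one\{t<t'\}/L_0$. Using an independent
copy for each inequality gives random functions $\chi_l$ with $|\chi_l|\le1$ and
\[
\one\{t_1<\dots<t_r\}=L_0^{r-1}\,\E\prod_{l=1}^r\chi_l(t_l).
\]

Let $M_l$ be the $S\times N$ matrix whose column $a$ has the single entry
$\chi_l(t)$ in row $v_t$, where $t=t(a,\iota_l)$. The column is zero if this time
does not exist. Distinct cells use distinct sites, so each row also has at most
one nonzero entry. The required mean vector is
\[
L_0^{r-1}\,\E\Big[M_i^\top\,\nabla^rg(x_S)\big[M_lw^l:l\ne i\big]\Big].
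\]
The contraction of $\nabla^rg$ is a mixed derivative of the polynomial
\[
(b_0,(b_l)_{l\ne i})\longmapsto
\nabla g\Big(b_0x_S+\sum_{l\ne i}b_lM_lw^l\Big)
\]
at $b_0=1$, $b_l=0$. By interpolation, it is a fixed linear combination of values
on a grid in $[-\frac1{2k},\frac1{2k}]^r$. The corresponding arguments of
$\nabla g$ lie in $[-\frac12,\frac12]^S$.

Choosing a random grid point puts the mean in the form of
Lemma~\ref{lem:gauss}, with $\bar\kappa=CL_0^{k-1}$. Apply that lemma with
$\sigma=\beta/\log p$. Then $\mathcal N\le Cp^2$, so the error is at most
$Cp^{-A-3}$. Clipping $\eta$ changes the law by at most $2pe^{-(\log p)^2/2}$.
\end{proof}

\subsection{Correction to Arbitrary Order}

We now generate $Q$ from a constant number of reads. We introduce a class of
expressions that contains each $H_j$, contains every error caused by our own
corrections, and can be estimated by reads.

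A \emph{diagram of order $j\ge1$} has a finite vertex set and $j$ edges. An edge
$e$ consists of a tensor $\Gamma_e\in\mathcal T$ and a tuple of vertices, one
for each index, with repetitions allowed. The resulting hypergraph must be
connected. Each vertex $v$ carries a weight $w_v(a)$. This is a known function,
bounded by $C$, of the cell $a$ and of variables attached to that cell, such as
$s_a$. The value of the diagram is
\[
\sum_{\phi}\ \prod_e\Gamma_e(\phi(e))\prod_vw_v(\phi(v)),
\]
where $\phi$ runs over all maps from the vertices to $[N]$.

In an \emph{injective} diagram, only injective maps are summed. In a
\emph{rooted} diagram, one vertex $o$ is distinguished, and restricting the sum
to $\phi(o)=a$ defines a vector indexed by $a$. Let $\mathcal D_j$ denote the
sums of at most $C$ diagrams of order $j$, and $\mathcal D_j^\bullet$ the same
for rooted diagrams. The constants grow as we operate on diagrams, but the
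number of operations depends only on $k$.

Expanding $e_t^j$ in \eqref{eq:H} gives $j$ edges that meet at the cell of $t$.
Thus $H_j\in\mathcal D_j$.

\begin{lemma}[Operations on diagrams]\label{lem:diag}
\leavevmode
\begin{enumerate}
\item[(a)] For a diagram of order $j$, a vertex $v$ and a cell $a$,
$\sum_{\phi:\phi(v)=a}\prod_e|\Gamma_e(\phi(e))|\le(C\beta)^j$.
\item[(b)] A diagram is a sum of at most $C$ injective diagrams of the same
order, and conversely. The same holds for rooted diagrams.
\item[(c)] Let $\omega_1,\dots,\omega_N$ be independent, with the law of
$\omega_a$ a known function of $s_a$. Suppose that $R_i\in\mathcal D_{j_i}$ has
weights depending on $(s_a,\omega_a)$. Then the joint cumulant of
$R_1,\dots,R_n$ belongs to $\mathcal D_{j_1+\dots+j_n}$, with weights depending
on $s_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order the edges so that each contains $v$ or meets an earlier edge. Sum
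over the new vertices of each edge in reverse order, using \eqref{eq:width}.

(b) Group the maps $\phi$ by the partition of the vertices into level sets.
Merging the vertices of each part multiplies their weights, and preserves
connectivity and order. This proves the first assertion. The partition into
singletons gives the injective version of the original diagram, and all other
terms have fewer vertices. The converse follows by induction.

(c) By multilinearity, assume that each $R_i$ is one diagram. Expand the
cumulant over maps from the disjoint union of the vertex sets, and group these
by level sets. If the merged hypergraph is disconnected, the products of
weights split into two independent groups, and their cumulant is zero.
Otherwise express the cumulant through moments. Each moment factors over
distinct cells, so each resulting term is a connected injective diagram with
known bounded weights. Apply (b).
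\end{proof}

\begin{lemma}[Unbiased evaluation]\label{lem:eval}
Let $\bar V\in\mathcal D_j^\bullet$ have weights depending on variables $\xi_a$
that the algorithm has drawn. With at most $C$ reads and fresh random signs, one
can compute a vector $V$ with $\E[V\mid\xi]=\bar V$. Moreover,
$V\in\mathcal D_j^\bullet$, where the weights at cell $a$ depend on $\xi_a$ and
on the $a$th entries of the sign vectors and read errors.
\end{lemma}

\begin{proof}
It suffices to treat one diagram. Form the bipartite multigraph that links each
edge to the vertex at each of its index positions, and choose a spanning tree.
Consider a link outside the tree, with vertex $v$. Detach it from $v$ and attach
it to a new vertex $v'$. Draw a fresh Rademacher vector $\Delta$, multiply the
weight of $v$ by $\Delta_a$, and give $v'$ the weight $\Delta_a$. Since
$\E\Delta_a\Delta_{a'}=\one\{a=a'\}$, the expected value is unchanged. After all
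such links are treated, the multigraph is a tree.

Evaluate this tree from the leaves to the root. At a vertex, multiply its
weight entrywise by the incoming vectors. At an edge, an incoming vector with
$j_l$ edges below it has a deterministic bound $K_l\beta^{j_l}$ with $K_l\le C$.
Divide each input by its bound, perform a read, and multiply back. The result is
the exact contraction of the inputs plus
\[
\Big(\prod_lK_l\Big)\beta^{1+\sum_lj_l}\eta .
\]
This error is a one-vertex rooted diagram with $1+\sum_lj_l$ copies of the edge
$\beta\one$. By induction, each computed vector is a sum of rooted diagrams of
the proper order, and \eqref{eq:width} supplies its bound. Given $\xi$ and the
signs, disjoint subtrees use independent centered read errors. Multilinearity
therefore gives unbiasedness.
\end{proof}

The next lemma is a standard form of the cluster expansion \cite{gk,fv}. We
include the proof for completeness.

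\begin{lemma}[Cluster expansion]\label{lem:cluster}
Let $\omega_1,\dots,\omega_N$ be independent. For nonempty $B\subseteq[N]$, let
$\Phi_B(z,\omega_B)$ be analytic for $z$ in a disc. Suppose that
$\sum_{B\ni b}4^{|B|}\|\Phi_B\|_\infty\le1/2$ for every $b$, with the supremum
taken over $z$ and $\omega$. Then $Z(z)=\E\exp\sum_B\Phi_B$ has an analytic
logarithm with $|\log Z|\le N$, which is real wherever all $\Phi_B$ are real.
\end{lemma}

\begin{proof}
Put $\epsilon_B=\|e^{\Phi_B}-1\|_\infty$, so that
$\sum_{B\ni b}4^{|B|}\epsilon_B\le1$. Call a family $\mathcal F$ of sets
connected if its intersection graph is connected. Let $K_n$ be the maximum over
$b$ of $\sum_{\mathcal F}\prod_{B\in\mathcal F}2^{|B|}\epsilon_B$, summed over
connected families of at most $n$ sets that cover $b$.

Removing a set $B\ni b$ from such a family leaves components with disjoint
unions, each of which meets $B$. Hence
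$K_{n+1}\le\max_b\sum_{B\ni b}2^{|B|}\epsilon_B(1+K_n)^{|B|}$. Since $K_0=0$, we
get $K_n\le1$ for all $n$.

Let $Z_\Lambda=\E\exp\sum_{B\subseteq\Lambda}\Phi_B$. Expand the product of the
factors $1+(e^{\Phi_B}-1)$, and isolate the connected family covering
$b\in\Lambda$. Independence gives
\[
Z_\Lambda=Z_{\Lambda\setminus b}
+\sum_{\mathcal F}\E\Big[\prod_{B\in\mathcal F}(e^{\Phi_B}-1)\Big]
Z_{\Lambda\setminus\bigcup\mathcal F}.
\]
We claim that $|Z_\Lambda/Z_{\Lambda\setminus b}-1|\le1/2$. If this holds for
smaller sets, then
$|Z_{\Lambda\setminus\bigcup\mathcal F}|\le
2^{|\bigcup\mathcal F|-1}|Z_{\Lambda\setminus b}|$, and the claim follows from
$K_n\le1$. Finally, write $Z$ as a product of $N$ such ratios and add their
principal logarithms.
\end{proof}

\begin{lemma}[Simulation of a block]\label{lem:correct}
With at most $C$ reads one can generate $s$ from a law $P$ within TV distance
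$Cp\beta^{k+1}$ of $Q$.
\end{lemma}

\begin{proof}
\emph{The form of the sampler.} Draw $\xi\sim\mu$, and put
\[
\ell_a(s_a)=\frac12+\frac{\one\{\xi_a=s_a\}}{2\mu_a(s_a)} .
\]
We will construct $G_1,\dots,G_k$. Each $G_j(a,s_a)$ is a sum of at most $C$
terms $\varphi(a,s_a)V(a)$. Here $\varphi(a,\cdot)$ is known, bounded and
centered under $\mu_a$, and $V\in\mathcal D_j^\bullet$ is computed by
Lemma~\ref{lem:eval} with fresh signs and reads. Given these quantities, draw the
cells independently with probabilities
\begin{equation}\label{eq:round}
\mu_a(s_a)\Big(\ell_a(s_a)+\sum_{j=1}^kG_j(a,s_a)\Big).
\end{equation}
These sum to one. They are positive for large $p$, because $|G_j|\le C\beta^j$.

Let $\omega_a$ consist of $\xi_a$ and the $a$th entries of all sign vectors and
read errors. These variables are independent across cells. Fix $s$, and let
$\E^s$ denote expectation after tilting by $\prod_a\ell_a(s_a)$. This is still a
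product law. It changes only the law of $\xi_a$, which now equals $s_a$ with
probability $1/2$ and is drawn from $\mu_a$ otherwise. With
$U_j(a)=G_j(a,s_a)/\ell_a(s_a)$, we have
\[
\frac{P(s)}{\mu(s)}=Z_s(1),\qquad
Z_s(z)=\E^s\prod_a\Big(1+\sum_{j=1}^kz^jU_j(a)\Big).
\]

\emph{The coefficients of the logarithm.} Near $z=0$ write
\[
\log Z_s(z)=\sum_{j\ge1}z^jF_j(s),\qquad
\sum_a\log\Big(1+\sum_jz^jU_j(a)\Big)=\sum_{j\ge1}z^jR_j .
\]
An entrywise product of rooted diagrams is obtained by merging their roots, so
$R_j\in\mathcal D_j$ for $j\le k$. The cumulant expansion gives
\[
F_j=\sum_{n=1}^j\frac1{n!}\sum_{j_1+\dots+j_n=j}
\operatorname{cum}^s(R_{j_1},\dots,R_{j_n})
=\sum_a\E^sU_j(a)+F_j^- .
\]
The term $F_j^-$ involves only $G_1,\dots,G_{j-1}$. By
Lemma~\ref{lem:diag}(c) it belongs to $\mathcal D_j$, with known weights
depending on $s$. This is where we use that the law of the read errors is known.

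\emph{The choice of $G_j$.} Suppose that $G_1,\dots,G_{j-1}$ have been chosen.
Write $H_j-F_j^-$ as a sum of injective diagrams. Split each weight into its mean
under $\mu_a$ and its centered part. Terms with no centered weight do not depend
on $s$, and we discard them.

In each remaining term, choose a vertex with a centered weight $\varphi$ as the
root. Replace the root weight by $1$, and replace every other centered weight
$w(b,s_b)$ by $2w(b,\xi_b)$. Call the resulting rooted injective diagram
$\bar V$. Lemmas~\ref{lem:diag}(b) and~\ref{lem:eval} produce $V$ with
$\E[V\mid\xi]=\bar V$. Include $\varphi(a,s_a)V(a)$ in $G_j$.

By injectivity, $\bar V(a)$ does not involve $\xi_a$, and each of its summands
involves distinct cells. Furthermore,
\[
\E^s[1/\ell_a(s_a)]=1,\qquad
\E^s[2w(b,\xi_b)]=w(b,s_b)\quad\text{for centered }w .
\]
It follows that $\sum_a\E^s[\varphi(a,s_a)V(a)/\ell_a(s_a)]$ is exactly the term
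that we started from. Consequently,
\begin{equation}\label{eq:match}
F_j(s)-H_j(s)\ \text{ does not depend on }s,\qquad j=1,\dots,k .
\end{equation}

\emph{The remainder.} Write $\sum_jz^jU_j(a)=\sum_{B\ni a}W_{a,B}$, where
$W_{a,B}$ collects the maps $\phi$ with image $B$. It depends only on $\omega_B$,
and $|B|\le k^2$. By Lemma~\ref{lem:diag}(a), there is $c_0>0$ such that, on the
disc $|z|\le c_0/\beta$,
\[
\max_b\sum_a\sum_{B\ni b}4^{|B|}\|W_{a,B}\|_\infty\le\tfrac14 .
\]
Since $a\in B$, this also gives $\sum_B4^{|B|}\|W_{a,B}\|_\infty\le\frac14$ for
each $a$.

Expand $\sum_a\log(1+\sum_BW_{a,B})$, and group the products by the union of
their sets to obtain $\sum_B\Phi_B$. In a product of $n$ factors, at least one
factor must cover a given cell $b$ of the union. Hence
\[
\sum_{B\ni b}4^{|B|}\|\Phi_B\|_\infty
\le\sum_{n\ge1}\frac1n\,n\,4^{-n}=\frac13 .
\]
Lemma~\ref{lem:cluster} and Cauchy's estimate give
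$|F_j(s)|\le N(\beta/c_0)^j$ for every $j$. Thus
$\log Z_s(1)=\sum_{j\le k}F_j(s)+O(p\beta^{k+1})$, uniformly in $s$.

By \eqref{eq:H} and \eqref{eq:match}, $\log(P/Q)$ is within $Cp\beta^{k+1}$ of a
constant. Both laws have total mass one, so the constant obeys the same bound.
This proves the lemma.
\end{proof}

\subsection{Oracle Complexity and Comparison with the Baseline}

\begin{theorem}[Simulation of the Gibbs sampler]\label{thm:main}
Fix $\lambda\ge1$, $\gamma\in(0,1]$ and $A\ge1$. There are constants $C,p_0$,
depending only on these numbers, with the following property. Let $p\ge p_0$,
$1\le d\le p$ and $\delta\ge0$, and assume A1--A3. For every initial state and
every integer $T\ge1$, Gibbs-SPSA generates a trajectory within TV distance
$Tp^{-A}$ of that of $T$ sweeps of the Gibbs sampler, using at most
\[
C\,T\,p^{\gamma}\,(p+d\delta^2)
\]
noisy function measurements.
\end{theorem}

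\begin{proof}
First let $\delta^2\le p$. Run $\lceil Tp/m\rceil$ blocks and discard any surplus
steps. The sites in each block have exactly the required law. Given the past, the
TV error of a block is at most
\[
Cp^{-A-2}+m\tau+Cp^{-A-3}+Cp\beta^{k+1}\le Cp^{-A-2}.
\]
The four terms come from Lemma~\ref{lem:block}, the replacement of $f$ by $g$,
Lemma~\ref{lem:read} and Lemma~\ref{lem:correct}. There are at most $Tp$ blocks,
so successive coupling gives total error $CTp^{-A-1}\le Tp^{-A}$.

Each block uses at most $C\beta^{-4}(m+\delta^2)\log^Cp$ queries. Since $m\le p$
and $p/m\le d\beta^{-3}$, the total is at most
\[
CT\beta^{-7}(p+d\delta^2)\log^Cp\le CTp^\gamma(p+d\delta^2).
\]

If $\delta^2>p$, replace each paired query by the average of
$\lceil\delta^2/p\rceil$ repetitions. The average satisfies A3 with $p$ in place
of $\delta^2$. The cost is at most
$(2\delta^2/p)\,CTp^\gamma(p+dp)\le4CTp^\gamma d\delta^2$.
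\end{proof}

Every polynomial mixing-time bound for the Gibbs sampler now gives an oracle
bound for sampling. We record the case of a Dobrushin-type condition.

\begin{corollary}[Sampling from the target]\label{cor}
Assume A1--A3, and suppose that
$\sum_{B\ni i}(|B|-1)|\theta_B|\le1-\rho$ for all $i$ and some fixed $\rho>0$.
For every $\gamma>0$ and $A\ge1$, and all large $p$, one can sample $\pi$ within
TV distance $p^{-A}$ using $O(p^\gamma(p+d\delta^2))$ measurements.
\end{corollary}

\begin{proof}
Flipping site $j$ changes the update probability at site $i$ by at most $I_{ij}$,
and $\sum_iI_{ij}\le1-\rho$. Path coupling \cite[Chapter~14]{lp} therefore
contracts the expected Hamming distance by $1-\rho/p$ per step. The TV error
after $T$ sweeps is at most $pe^{-\rho T}$. Take
$T=\lceil\rho^{-1}(A+2)\log p\rceil$ and apply Theorem~\ref{thm:main} with
parameters $\min\{\gamma,1\}/2$ and $A+1$.
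\end{proof}

Table~\ref{tab} compares the costs. For bounded $d$ and $\delta^2\ge p$, the
saving over coordinatewise measurement is $p^{1-o(1)}$.

\begin{table}[ht]
\centering
\caption{Noisy measurements for one sweep under A1--A3.}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & General case & $d=O(1)$, $\delta^2=p$\\
\midrule
Coordinatewise measurement & $\widetilde O(p+p\delta^2)$ & $\widetilde O(p^2)$\\
Gibbs-SPSA (Theorem~\ref{thm:main}) & $O(p^\gamma(p+d\delta^2))$ & $O(p^{1+\gamma})$\\
Any algorithm (Theorem~\ref{thm:lower}) & $\Omega(p/\log p+d\delta^2)$ & $\Omega(p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds}

In this section the algorithm may be adaptive and may see the individual
measurements. Their errors are independent $N(0,\delta^2)$ variables, and
$\delta=0$ is allowed.

\begin{theorem}[Necessity of both terms]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all large
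$p$, all $1\le d\le p$, $\delta\ge0$ and $T\ge1$.
\begin{enumerate}
\item[(i)] Sampling $\pi$ within TV distance $1/8$ for all
$f(x)=\langle\theta,x\rangle$ with $\|\theta\|_\infty\le1$ requires at least
$c(p/\log p+\delta^2)$ measurements.
\item[(ii)] Simulating the trajectory of $T$ sweeps from a given state within TV
distance $1/8$, for all $f$ satisfying A1--A2 with $\lambda=1$, requires at least
$c(p/\log p+Td\delta^2)$ measurements.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n$ be the budget.

(i) Draw $\theta\sim N(0,\sigma^2I_p)$ with $\sigma^2=1/(4\log p)$. Then
$\|\theta\|_\infty\le1$ with probability at least $1-2/p$. For an exact sample
$X$, the variables $\theta_iX_i$ are independent. Each has variance at most
$\sigma^2$ and mean $-\E[\theta_i\tanh\theta_i]\le-\sigma^2/2$. By Chebyshev's
inequality,
\begin{equation}\label{eq:test}
\langle\theta,X\rangle\le-\sigma^2p/8\quad\text{with probability }1-o(1).
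\end{equation}
The output $\widehat X$ of the algorithm satisfies the same inequality with
probability at least $1/2$. Hence
$\E\langle\theta,\widehat X\rangle^2\ge\sigma^4p^2/128$.

Given the measurements and the algorithm's random numbers, $\theta$ is Gaussian
with some mean $\bar\theta$ and covariance $\Sigma\preceq\sigma^2I$. The posterior
mean is a martingale. A query at $x$ gives an increment of conditional mean square
\[
\frac{\|\Sigma x\|_2^2}{x^\top\Sigma x+\delta^2}
\le\frac{\sigma^4p}{\sigma^2p+\delta^2},
\]
with $0/0$ read as zero. Therefore
\[
\E\langle\theta,\widehat X\rangle^2\le p\,\E\|\bar\theta\|_2^2+\sigma^2p
\le\frac{n\sigma^4p^2}{\sigma^2p+\delta^2}+\sigma^2p .
\]
For large $p$ this gives $n\ge(\sigma^2p+\delta^2)/256$.

(ii) Under the same prior, one sweep visits at least $p/2$ sites with probability
$1-o(1)$. Given the visited set, the variables $\theta_iX_{p,i}$ are independent.
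They have the law above at visited sites and are centered normal elsewhere. Thus
\eqref{eq:test} holds for $X_p$, and the bound of (i) applies. This proves (ii)
when $Td<64$ or $\delta=0$.

Otherwise let $\vartheta=8/\sqrt{Td}\le1$ and
$f_\pm(x)=\pm\vartheta x_1\cdots x_d$. Whenever one of the first $d$ sites is
updated, their product is resampled with mean $\mp\tanh\vartheta$. The summands of
\[
W=\sum_{t\le Tp}\one\{v_t\le d\}\prod_{i\le d}X_{t,i}
\]
are therefore i.i.d., with $\E W=\mp Td\tanh\vartheta$ and
$\operatorname{Var}W\le Td$. Since $|\E W|\ge4\sqrt{Td}$, the sign of $W$
identifies the potential with probability at least $15/16$.

The two trajectory laws are thus at TV distance at least $7/8$, and the two
output laws at distance at least $5/8$. Each measurement contributes
$2\vartheta^2/\delta^2$ to the Kullback--Leibler divergence between the
transcripts. Pinsker's inequality gives $\sqrt n\,\vartheta/\delta\ge5/8$, so
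$n\ge Td\delta^2/200$. Combining the two bounds proves (ii).
\end{proof}

\section{Pairwise Models under an Operator-Norm Bound}

For pairwise interactions, Lemma~\ref{lem:gauss} gives a short algorithm with
only logarithmic overhead. It also applies beyond A2. For example, the
Sherrington--Kirkpatrick model has width of order $\sqrt p$, but at inverse
temperature below $1/4$ it satisfies the next theorem with high probability. We
use the Gaussian auxiliary-variable chain of \cite{ms} and the convexity
observation of \cite{bb}. The additional step is to make the measurement noise
supply part of the auxiliary Gaussian.

\begin{theorem}[Pairwise models]\label{thm:pair}
Let $f(x)=-\frac12x^\top Jx-h^\top x$, where $J$ is symmetric with zero diagonal,
$\|J\|_{\rm op}\le\frac12-\rho$ for some $\rho\in(0,\frac12)$, and
$\|h\|_2\le\lambda\sqrt p$. Under A3, for $\epsilon\in(0,\frac12)$, one can sample
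$\pi$ within TV distance $\epsilon$ using at most
$C(p+\delta^2)\log^8(p/\epsilon)$ measurements, where $C$ depends only on $\rho$
and $\lambda$.
\end{theorem}

\begin{proof}
By averaging, assume $\delta^2\le p$. Put $L=\log(p/\epsilon)$ and
$\Sigma=\frac12I+J$, so that $\rho I\preceq\Sigma\preceq(1-\rho)I$. Consider the
chain
\[
Y\sim N(\Sigma X+h,\Sigma),\qquad X'\sim\Prod(\tanh Y).
\]
When $X\sim\pi$, the conditional law of $X$ given $Y$ is $\Prod(\tanh Y)$. Hence
$\pi$ is invariant.

\emph{Mixing.} Let $W=\Sigma^{-1/2}(Y-h)$, and write $\nu^W$ for its law when
$X\sim\nu$. The potential of $\pi^W$ is
$\frac12\|w\|_2^2-\sum_i\log\cosh(\Sigma^{1/2}w+h)_i$, which is $\rho$-strongly
convex. Its log-Sobolev inequality \cite{bgl} gives
\begin{align*}
\KL(\nu^W\|\pi^W)
&\le\frac1{2\rho}\,\E_{\nu^W}
\big\|\Sigma^{1/2}(\E_\nu[X\mid W]-\E_\pi[X\mid W])\big\|_2^2\\
&\le\frac1\rho\,\E_{\nu^W}\KL\big(\nu(\cdot\mid W)\,\|\,\pi(\cdot\mid W)\big).
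\end{align*}
The second inequality uses the $1$-sub-Gaussianity of a product law on the cube.
The chain rule now gives $\KL(\nu\|\pi)\ge(1+\rho)\KL(\nu^W\|\pi^W)$. By data
processing, each step contracts the divergence by $(1+\rho)^{-1}$. The uniform
law has divergence at most $Cp$, so $CL$ steps give TV error $\epsilon/2$.

\emph{Implementation.} Let $\bar J=2J/(1-\rho)$, so that
$\|\bar J\|_{\rm op}\le1-\rho$. Take $K=\lceil C_1L\rceil$ with $C_1$ large, and
$\sigma^2=\rho/(4(K+1))$. Define
\[
a(z)=\sum_{j\ge0}a_jz^j
=\Big(\frac12+\frac{1-\rho}2z-\sigma^2-\sigma^2\sum_{j=0}^{K-1}z^{2j}\Big)^{1/2}.
\]
On the closed unit disc the radicand has real part at least $\rho/4$ and modulus
at most $2$. Thus the $a_j$ are real and $|a_j|\le2$. With independent standard
Gaussian vectors $\xi,\eta,\eta_j$, set
\begin{gather*}
w_K=a_K\xi,\qquad
w_j=(\bar Jw_{j+1}+\sigma\eta_j)+a_j\xi\quad(j=K-1,\dots,0),\\
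Y=\tfrac12X+(JX+h+\sigma\eta)+w_0 .
\end{gather*}
Given $X$, this vector is Gaussian with mean $\Sigma X+h$ and covariance
\[
\sigma^2I+\Big(\sum_{j\le K}a_j\bar J^j\Big)^2+\sigma^2\sum_{j<K}\bar J^{2j}
=\Sigma+O\big((1-\rho)^K\big)
\]
in operator norm. Its TV error is at most $C\sqrt p\,(1-\rho)^K$.

Each $w_j$ has covariance at most $CI$. Except with probability $\epsilon/8$,
all these vectors, over all steps, satisfy $\|w_j\|_\infty\le R=C\sqrt L$. Now
\[
JX+h=\nabla f(0)-2\nabla f(X/2),\qquad
Jw=2R\{\nabla f(0)-\nabla f(w/(2R))\},
\]
and $\|\nabla f\|_2\le(\lambda+1)\sqrt p$ on the cube. Lemma~\ref{lem:gauss}, with
$M=I$ and $\bar\kappa=C\sqrt L$, therefore generates each noisy expression in
parentheses. Take its tolerance to be a sufficiently large fixed power of
$\epsilon/p$. There are $CL^2$ such expressions, each costing $CpL^6$ queries, and
the total implementation error is at most $\epsilon/2$.
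\end{proof}

For $\lambda\ge1$, the potentials of Theorem~\ref{thm:lower}(i) belong to this
class. The bound is thus optimal up to logarithmic factors.

\section{Conclusion}

A sweep of the Gibbs sampler for a binary model of bounded width costs
$p+d\delta^2$ noisy measurements, up to a subpolynomial factor. For interactions
of bounded order, simultaneous perturbation recovers essentially the full
factor-$p$ saving in the cost of noise, while changing the law of the trajectory
by an inverse-polynomial amount.

Theorem~\ref{thm:main} is a statement about oracle complexity. Its constants grow
very quickly as $\gamma$ decreases, and we do not claim that the general
algorithm is practical. The lower bound $d\delta^2$ concerns trajectories. For a
single sample from a rapidly mixing target, our bounds match at all noise levels
only when $d=p^{o(1)}$.

\textbf{Future work.} Three questions remain open: (i) whether $p^\gamma$ can be
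replaced by a power of $\log p$ for all interaction orders; (ii) whether the
width condition can be replaced by an operator-norm condition for higher-order
spin glasses; and (iii) how the cost of a single stationary sample depends on $d$
when $d$ is polynomial in $p$.

\end{document}
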